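# Optimal Investment, Consumption, and Insurance with an Illiquid Durable Good in a Complete Market: A Sharp Condition for Band Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We solve an infinite-horizon investment, consumption and insurance problem in which a durable good suffers insurable Poisson losses and can be replaced only by paying a fraction of its value. The market is complete: the price risk of the good can be hedged and coverage is unrestricted. Let $\gamma$ be relative risk aversion and $\beta$ the utility weight of perishable consumption. If $(1-2\beta)(\gamma-1)\le1$, the no-trade region is a single band for every transaction cost and every loss distribution satisfying a sign condition. That condition is automatic when insurance is fair or the loss fraction is constant. If $(1-2\beta)(\gamma-1)>1$, the region can be disconnected. The proof rests on a new inequality for scale functions, which also reduces the computation of the band to one monotone scalar equation. At fair premiums, every positive transaction cost makes the agent over-insure in some states and under-insure in others, contrary to Mossin's theorem. Optimal coverage is positive for $\gamma\ge1$ with fair premiums, and in two regimes with loading, so in these cases the results also hold when insurance cannot be sold short.

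## 1. Introduction

A house can be damaged, and it is expensive to replace. The first fact creates a demand for insurance. The second means that owners usually hold a house of the wrong size for their wealth. The two interact, because damage changes the size of the house and may force or postpone a costly move.

Grossman and Laroque (1990) studied an illiquid durable good in a diffusion model. Their optimal policy is a band: the agent trades when the ratio of wealth to the durable stock leaves an interval, and resets it to a target. Damgaard et al. (2003) added a perishable good and a random durable price, and Amaro de Matos and Silva (2014) added stock market crashes. Both computed the band numerically. Arandjelović et al. (2019) introduced insurable damage and solved the model without transaction costs. The first version of that paper (Sun et al., 2019) treated transaction costs numerically, assuming that the associated quasi-variational inequality is well posed. The revised version leaves this case open and expects it to need numerical methods.

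With damage, even the form of the policy is in doubt. An owner whose house is somewhat too large may sell, while one whose house is much too large may wait for an insured loss to reduce it. The same difficulty appears in impulse control of Lévy processes. One-sided control is well understood (Yamazaki, 2017), in some problems only under shape restrictions on the jump density (Loeffen, 2009). For two-sided cash management, Yamazaki (2014) computed the cost of a given band with scale functions and left optimality as a conjecture. A constant loss fraction produces a jump law with no density at all.

The form of the insurance demand is also in doubt. Mossin (1968) showed that coverage is full at a fair premium and partial at a loaded one, and this remains true in the frictionless model of Arandjelović et al. (2019). It can fail for irreplaceable goods (Cook and Graham, 1977). Chetty and Szeidl (2007) showed that consumption commitments alter risk attitudes, and Chen and Mahani (2012) studied the consequences for insurance numerically in a two-stage model.

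We address both questions in a complete market. We use the martingale method of Karatzas et al. (1987) and Cox and Huang (1989), which Chen et al. (2026) applied to costly switching between two housing tenures under spanned price risk. Our contributions are the following.

1. We construct and verify an optimal strategy for every risk aversion, transaction cost, loading and loss distribution, under the well-posedness and nondegeneracy conditions (2.3).
2. We identify exactly which preferences guarantee a band. Under the sign condition (S) below, the no-trade region is an interval whenever $(1-2\beta)(\gamma-1)\le1$, and it is then semi-explicit. For every other pair $(\beta,\gamma)$ we construct a market satisfying (S) in which it is disconnected.
3. We show that at fair premiums Mossin's theorem fails in both directions for every transaction cost $\theta>0$. For small $\theta$ the deviation is of order $\theta^{3/4}$, which exceeds the cost itself.

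Our model allows random loss fractions, but it is narrower than that of Arandjelović et al. (2019) in other respects. It has no unhedgeable price risk and no stock market crashes. It also does not impose nonnegative coverage; Theorem 4.2 gives conditions under which that constraint is slack.

Section 2 defines the model, Section 3 solves it, and Section 4 studies insurance. Section 5 concludes. All proofs are in the appendices.

## 2. The model

The filtration is generated by a $d$-dimensional Brownian motion $B$ and an independent Poisson random measure $N(dt,d\ell)$ with intensity $\lambda\,dt\,F(d\ell)$. Here $F$ is a probability distribution on $(0,1)$. There is a risk-free rate $r$, and there are $d$ risky assets with constant coefficients, invertible volatility matrix and market price of risk $\kappa\in\mathbb R^d$. The price $P$ of the durable good and, between trades, the stock $K$ satisfy
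$$
dP=P(\mu_P\,dt+\sigma_P\cdot dB),\qquad dK=-K(t-)\Big(\delta\,dt+\int\ell\,N(dt,d\ell)\Big).
$$

The agent chooses a consumption rate $c(t)>0$, the Brownian exposure $\pi(t)\in\mathbb R^d$ of her portfolio, and a predictable indemnity $q(t,\ell)\in\mathbb R$. The premium rate is $\varphi\lambda\int q\,dF$, with loading factor $\varphi\ge1$. Between trades, total wealth follows
$$
\begin{aligned}
dX={}&\Big(rX-c-\varphi\lambda\!\int q\,dF+KP(\mu_P-r-\delta)\Big)dt+\pi\cdot(dB+\kappa\,dt)\\
&+KP\,\sigma_P\cdot dB+\int\big(q-\ell K(t-)P\big)N(dt,d\ell).
\end{aligned}\tag{2.1}
$$

She trades the durable good at stopping times $0\le\tau_1<\tau_2<\cdots$, finitely many in each bounded interval. At a trade she sells her whole stock, loses a fraction $\theta\in(0,1)$ of its value, and buys a new stock $K(\tau_i)>0$. A trade may immediately follow a loss. A strategy is admissible if the integrals in (2.1) exist and $X\ge\theta KP$ at all times. For an initial state with $x>\theta kp$, the value function is
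$$
V(x,k,p)=\sup J,\qquad J=\mathbb E\int_0^\infty e^{-\rho t}u(c(t),K(t))\,dt,\qquad u(c,k)=\frac{(c^\beta k^{1-\beta})^{1-\gamma}}{1-\gamma}.
$$
Here $\beta\in(0,1)$ and $\gamma>0$, with $u=\ln(c^\beta k^{1-\beta})$ when $\gamma=1$. The *no-trade region* is the set of states at which trading immediately is strictly suboptimal.

The state price density is
$$
\xi(t)=\exp\big\{-\big(r+\tfrac12|\kappa|^2+(\varphi-1)\lambda\big)t-\kappa\cdot B(t)\big\}\,\varphi^{N([0,t]\times(0,1))}.
$$
Define
$$
\begin{aligned}
R&=r+\delta+\varphi\lambda\!\int\ell\,dF+\sigma_P\cdot\kappa-\mu_P,\\
\nu&=\rho-\ln\mathbb E\Big[\big(e^{\rho}\xi(1)(P(1)/p)^{1-\beta}\big)^{1-1/\gamma}\Big],\\
\varsigma&=\big((1-\beta(1-\gamma))\sigma_P-\kappa\big)/\gamma,\qquad \sigma=|\varsigma|.
\end{aligned}\tag{2.2}
$$
We assume throughout that
$$
R>0,\qquad \nu>0,\qquad \sigma>0.\tag{2.3}
$$
The constant $R$ is the user cost of the durable good, and $\nu$ is the frictionless ratio of expenditure to wealth. Their positivity makes the frictionless problem well posed. The last condition excludes a single value of $\kappa$.

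## 3. Solution and verification theorem

### 3.1 Reduction to a stopping problem

For $z>0$, let $(\hat c,\hat k)$ maximise $u(c,k)-z\big(c+(1-\theta)Rpk\big)$, and let $\bar u(z,p)$ be the maximum. Put $m(z,p)=z(1-\theta)Rp\hat k$. The first-order conditions give
$$
z\hat c=\frac{\beta m}{1-\beta},\qquad \hat k\propto z^{-1/\gamma}p^{-(1-\beta(1-\gamma))/\gamma},\qquad m\propto(zp^{1-\beta})^{1-1/\gamma}.
$$
If the agent instead holds $k=\hat ke^y$, then
$$
u(c,k)-z\big(c+(1-\theta)Rpk\big)\le\bar u+mf(y),\tag{3.1}
$$
with equality only at $c=\hat ce^{ay}$. Here
$$
f(y)=\frac{e^{ay}-1}{a}-(e^y-1),\qquad a=\frac{(1-\beta)(1-\gamma)}{1-\beta(1-\gamma)}<1,
$$
and the first term of $f$ is $y$ when $a=0$. The function $f$ increases up to $f(0)=0$ and then decreases. Write $\bar C=-f(-\infty)$, which is $1/a-1$ if $a>0$ and infinite otherwise.

Let $j(\ell)=-\ln(1-\ell)-\gamma^{-1}\ln\varphi$. Let $L$ be the Lévy process with Laplace exponent
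$$
\psi(s)=\ln\mathbb Ee^{sL(1)}=\mu s+\tfrac12\sigma^2s^2+\lambda\varphi^{1-1/\gamma}\int\big(e^{-sj(\ell)}-1\big)F(d\ell),
$$
where $\mu$ is fixed by
$$
\psi(1)=\nu-R.\tag{3.2}
$$
Denote by $\mathcal A$ the generator of $L$ minus $\nu$. For $C\in(0,\bar C)$ put $h_C=C+f$ and
$$
v_C(y)=\sup_\tau\mathbb E\int_0^\tau e^{-\nu t}h_C(y+L(t))\,dt.
$$
Replacing an impulse control problem by a stopping problem with an unknown constant is a standard device (Grossman and Laroque, 1990). The following lemma fixes the constant.

**Lemma 1.** *(i) The function $v_C$ has compact support and a Lipschitz derivative. It satisfies $\mathcal Av_C+h_C\le0$ almost everywhere. On $\{v_C>0\}$ it is twice continuously differentiable and equality holds.*

*(ii) The map $C\mapsto\max_ye^{-y}v_C(y)$ is a continuous increasing bijection from $(0,\bar C)$ onto $(0,\infty)$.*

Choose $C$ so that
$$
\max_ye^{-y}v_C(y)=\varepsilon:=\frac{\theta}{(1-\theta)R},\tag{3.3}
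$$
and let $y^*$ be a maximiser. Write $v=v_C$ and $\mathcal N=\{v>0\}$, and define
$$
g_0=\frac1\nu\Big(\frac1{1-\beta}-\frac{(1-\gamma)C}{\gamma}\Big),\qquad g=g_0+\frac{(1-\gamma)v-v'}{\gamma},\qquad \Gamma(y)=\theta+(1-\theta)Re^{-y}g(y).
$$
Since $v(y^*)=v'(y^*)=\varepsilon e^{y^*}$,
$$
g=g_0\ \text{ outside }\mathcal N,\qquad g(y^*)=g_0-\varepsilon e^{y^*}.\tag{3.4}
$$

### 3.2 Verification theorem

Let $Z(t)=ze^{\rho t}\xi(t)$, and define the candidate dual value function
$$
\tilde V(z)=\mathbb E\int_0^\infty e^{-\rho t}\bar u(Z(t),P(t))\,dt+m(z,p)\Big(v\big(\ln(k/\hat k(z,p))\big)-\frac C\nu\Big).
$$

**Theorem 3.1.** *Under (2.3),*
$$
V(x,k,p)=\min_{z>0}\{\tilde V(z)+z(x-\theta kp)\}.
$$
*The function $\Gamma$ is a decreasing bijection from $\mathbb R$ onto $(\theta,\infty)$. Define $Y$ by $X/(KP)=\Gamma(Y)$. The no-trade region is $\{Y\in\mathcal N\}$. It is optimal to trade whenever $Y\notin\mathcal N$, to reset $Y$ to $y^*$, and in between to choose*
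$$
c=\frac{\beta(1-\theta)R}{1-\beta}KPe^{(a-1)Y},\qquad \pi=KP\big((\Gamma(Y)-1)\sigma_P+\Gamma'(Y)\varsigma\big),
$$
$$
q(\ell)=(1-\theta)KP\Big(\ell+Re^{-Y}\big[\varphi^{-1/\gamma}g(Y-j(\ell))-g(Y)\big]\Big),\tag{3.5}
$$
*evaluated at left limits. Every optimal strategy uses the coverage (3.5), up to null sets.*

### 3.3 The band condition and the semi-explicit solution

We use the following sign condition.

**(S)** Either $\varphi(1-\ell)^\gamma\le1$ for $F$-almost every $\ell$, or $\varphi(1-\ell)^\gamma\ge1$ for $F$-almost every $\ell$.

Equivalently, $j$ has one sign. This holds for every $F$ when $\varphi=1$. It holds for every $\varphi$ when the loss fraction is constant, as in Arandjelović et al. (2019). The next theorem is our main result.

**Theorem 3.2.** *(a) Suppose that (2.3) and (S) hold and that*
$$
(1-2\beta)(\gamma-1)\le1.\tag{3.6}
$$
*Then $\mathcal N$ is an interval for every $\theta\in(0,1)$. A band policy is therefore optimal from every initial state.*

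*(b) If (3.6) fails, there is a market satisfying (2.3), with $r,\delta,\rho>0$, $\varphi=1$ and a constant loss fraction, in which $\mathcal N$ is disconnected for some $\theta\in(0,1)$.*

Condition (3.6) is equivalent to $a\ge-1$. It holds whenever $\beta\ge1/2$ or $\gamma\le2$. For $\beta=1/4$, for example, it reads $\gamma\le3$. When $j\ge0$ and (3.6) fails, any additional components correspond to oversized holdings and affect only the first trade (Appendix B, Step 1).

Suppose now that $j\ge0$, so that $L$ has no upward jumps. Let $W$ be its scale function. It vanishes on $(-\infty,0]$ and has Laplace transform $1/(\psi(s)-\nu)$. For a width $w>0$ put
$$
n(x)=W'(x)-\frac{W'(w)}{W(w)}W(x),\qquad \hat n(s)=\int_0^we^{-sx}n(x)\,dx,
$$
$$
H(s)=\frac1{\hat n(s)}\int_0^we^{-sx}W(x)\,dx,\qquad \Delta(s)=\frac{H(s)-H(0)}s,\qquad \Delta(0)=H'(0).
$$
Part (a) of Theorem 3.2 rests on the following inequality, which places no shape restriction on the jumps.

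**Lemma 2.** *Let $L$ be any Lévy process with $\sigma>0$ and a finite Lévy measure carried by $(-\infty,0)$, and let $\nu>0$. If $\psi(s)<\nu$, then for all $w,\eta>0$,*
$$
H(s+\eta)+H(s-\eta)>2H(s).
$$

The same inequality makes the solution semi-explicit. Define $y_\pm(w)$, $C(w)$ and $U_w$ by
$$
e^{(1-a)y_+}=\frac{\hat n(a)\Delta(a)}{\hat n(1)\Delta(1)},\qquad y_-=y_+-w,\qquad C(w)=-\frac{\int_0^wW(x)f(y_+-x)\,dx}{\int_0^wW(x)\,dx},\tag{3.7}
$$
$$
U_w(y)=-\int_{y_-}^yW(y-x)\big(C(w)+f(x)\big)\,dx.
$$

**Theorem 3.3.** *Suppose that (2.3) and (3.6) hold and that $j\ge0$. Then*
$$
w\mapsto\max_{y_-(w)\le y\le y_+(w)}e^{-y}U_w(y)
$$
*is a continuous increasing bijection of $(0,\infty)$. At the unique $w$ where it equals $\varepsilon$, we have $C=C(w)$, $\mathcal N=(y_-,y_+)$ and $v=U_w$ on $\mathcal N$. The agent keeps the durable good while*
$$
\theta+(1-\theta)Rg_0e^{-y_+}<\frac X{KP}<\theta+(1-\theta)Rg_0e^{-y_-},
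$$
*and otherwise resets this ratio to $(1-\theta)Rg_0e^{-y^*}$.*

The case $j\le0$ is a mirror image, described in Appendix B.

## 4. Optimal insurance

Without transaction costs, an agent who insures buys $q=\ell KP-(1-\varphi^{-1/\gamma})X$ (Arandjelović et al., 2019). The following theorem shows how illiquidity changes this rule. From now on $(y_-,y_+)$ denotes the component of $\mathcal N$ that contains $0$. Condition (3.6) is not needed in this section.

**Theorem 4.1.** *Assume (2.3).*

*(a) Just after a purchase, the coverage of any loss $\ell$ that would trigger a trade is*
$$
q(\ell)=\ell KP+\theta(1-\ell)KP-(1-\varphi^{-1/\gamma})X.
$$

*(b) Let $\varphi=1$. For every $\theta$ and $\ell$ in $(0,1)$, there is a nonempty open subset of $(y_-,y_+)$ on which $q(\ell)>\ell KP$, and another on which $q(\ell)<\ell KP$.*

*(c) Let $\varphi=1$ and fix $\ell$. As $\theta\to0$, for either choice of sign,*
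$$
\sup_{Y\in(y_-,y_+)}\pm\Big(\frac{q(\ell)}{KP}-\ell\Big)\sim\frac8{3\sqrt3\,\gamma}\Big(\frac{(1-a)R}{12\sigma^2}\Big)^{1/4}\theta^{3/4}.
$$

By part (a), a new owner insures both the damage and the cost of selling what remains, subject to the frictionless deductible. Suppose, for instance, that $\theta=0.06$, $\gamma=3$ and $KP/X=2$ at purchase, and that a loss of one half triggers a move. Her coverage then exceeds the damage if $\varphi<0.94^{-3}\approx1.20$.

The next theorem concerns the sign of the coverage. Let $\alpha_k=(1-\beta)\nu/R$, the frictionless share of wealth held in the durable good.

**Theorem 4.2.** *Assume (2.3). The coverage (3.5) is positive for all $Y\in\mathcal N$ and $F$-almost all $\ell$ in each of the following cases:*

1. *$\gamma\ge1$ and $\varphi=1$.*
2. *$\gamma\ge1$, $F$ is carried by $[\ell_0,1)$ for some $\ell_0>0$, (2.3) holds at $\varphi=1$, and $\varphi$ is close enough to $1$.*
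3. *$F$ is carried by $[\ell_0,1)$ with $\ell_0\alpha_k>1-\varphi^{-1/\gamma}$, and $\theta$ is small enough.*

*In these cases the strategy of Theorem 3.1 is also optimal under the constraint $q\ge0$. In case 2, for each fixed $\ell$ and all $\varphi>1$ close enough to $1$, the agent over-insures that loss on a nonempty open set of states.*

The inequality in case 3 is the condition under which the frictionless agent insures. By case 1, the example in Theorem 3.2(b) remains valid under the constraint $q\ge0$.

## 5. Conclusion

In a complete market, the durable goods problem with insurable damage and transaction costs can be solved analytically. Under (S), the preferences that guarantee a single no-trade band are exactly those with $(1-2\beta)(\gamma-1)\le1$, and the band is then found from one monotone equation. Optimal coverage depends on the agent's position within the band, and at fair premiums it departs from full insurance in both directions.

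Several cases remain open. With unhedgeable risk, or with a binding constraint $q\ge0$, the dual state is no longer an uncontrolled Lévy process and our reduction does not apply. When (S) fails, Theorem 3.1 still gives the optimal strategy, but we do not know whether (3.6) makes the no-trade region connected.

## Appendix A. Proof of the verification theorem and auxiliary results

### Proof of Lemma 1

We first record a barrier principle. Let $\zeta:\mathbb R\to[0,1]$ have two bounded continuous derivatives. Then
$$
\frac C\nu\mathcal A\zeta+h_C\le0\ \text{ on }\{\zeta<1\}\quad\Longrightarrow\quad v_C\le\frac C\nu\zeta.\tag{A.1}
$$
Indeed, where $\zeta=1$ we have $\mathcal A\zeta\le-\nu$ and $h_C\le C$. The inequality therefore holds everywhere, and Dynkin's formula gives (A.1).

(i) Take a smooth compactly supported $\zeta$ equal to $1$ on $[-1,1]$, and put $\zeta_i(y)=\zeta(y/i)$. The Lévy measure is finite, so $\mathcal A\zeta_i\le o(1)$ uniformly as $i\to\infty$. Outside a compact set, $h_C$ is bounded above by a negative constant. Hence (A.1) applies for large $i$, and $v_C$ has compact support.

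The hypothesis of (A.1) holds with a uniform margin. We may therefore raise $h_C$ outside the support of $\zeta_i$ to a function $\tilde h$ that is bounded together with two derivatives and still satisfies it. For this bounded reward, the first entry into the zero set of the value function is optimal (Peskir and Shiryaev, 2006, Chapter I). Before that time $\tilde h=h_C$, so the value function is unchanged.

For each $\tau$, the expected reward under $\tilde h$ has first and second derivatives in $y$ bounded independently of $\tau$. Thus $v_C$ is Lipschitz, and $v_C''$ is bounded below as a distribution. The process
$$
e^{-\nu t}v_C(y+L(t))+\int_0^te^{-\nu s}\tilde h(y+L(s))\,ds
$$
is a supermartingale, and a martingale until the optimal time. Mollifying in $y$ gives $\mathcal Av_C+\tilde h\le0$ in distributions, with equality on $\{v_C>0\}$. Every term except $\sigma^2v_C''/2$ is bounded, so $v_C''$ is also bounded above. The equation then shows that $v_C''$ is Lipschitz on each component of $\{v_C>0\}$.

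(ii) We have $0\le v_C\le C/\nu$. As a function of $C$, the value $v_C(y)$ is nondecreasing and $1/\nu$-Lipschitz, and it is strictly increasing where positive. The supports are compact and nested. Hence the map is continuous, strictly increasing, and tends to $0$ as $C\to0$.

Now stop when $L$ leaves $(-1,1)$. If $a\le0$, this shows that $v_C(0)\to\infty$ as $C\to\infty$. If $a>0$, then $h_{\bar C}(y)=e^{ay}/a-e^y$, and the same rule gives
$$
\lim_{C\uparrow\bar C}e^{-y}v_C(y)\ge c_1e^{(a-1)y}-c_2,\qquad c_1>0.
$$
Letting $y\to-\infty$ completes the proof. ∎

### Proof of Theorem 3.1

*Step 1: the budget constraint.* Let $\tilde X=X-\theta KP$. At a trade, $\tilde X$ falls by $\theta P(\tau_i)K(\tau_i)$, where $K(\tau_i)$ is the new stock. Between trades, (2.1) becomes
$$
\begin{aligned}
d\tilde X={}&\big(r\tilde X-c-(1-\theta)RKP\big)dt+\big(\pi+(1-\theta)KP\sigma_P\big)\cdot(dB+\kappa\,dt)\\
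&+\int\big(q-(1-\theta)\ell K(t-)P\big)\big(N(dt,d\ell)-\varphi\lambda F(d\ell)\,dt\big).
\end{aligned}\tag{A.2}
$$
Define cumulative discounted expenditure by
$$
\mathcal E(t)=\int_0^t\xi\big(c+(1-\theta)RKP\big)ds+\theta\sum_{\tau_i\le t}(\xi PK)(\tau_i).
$$
By Itô's formula, $\xi\tilde X+\mathcal E$ is a local martingale. It is nonnegative for an admissible strategy, so
$$
\mathbb E\,\mathcal E(\infty)\le x-\theta kp.\tag{A.3}
$$

*Step 2: an upper bound.* Fix $z>0$ and any plan $(c,K)$ with $\mathbb E\,\mathcal E(\infty)<\infty$. Put $Y=\ln(K/\hat k(Z,P))$. On each $\mathcal F_T$, define $\mathbb Q$ by the density $e^{(\nu-\rho)T}m(Z(T),P(T))/m(z,p)$, which is a martingale by (2.2).

Under $\mathbb Q$, the increments of $Y$ not caused by trades form a Lévy process. Its Gaussian coefficient is $\sigma$, and it has jumps $-j(\ell)$ at rate $\lambda\varphi^{1-1/\gamma}F(d\ell)$. Without trades, $\mathbb E[(\xi PK)(t)]=pke^{-Rt}$, which gives (3.2). This process therefore has the law of $L$.

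Let $G=v-C/\nu$. Then $G$ and $G'$ are bounded, and $\mathcal AG+f\le0$ almost everywhere. By (3.3),
$$
G(y')-\varepsilon e^{y'}\le-C/\nu\le G(y)\qquad\text{for all }y,y'.\tag{A.4}
$$
Itô's formula applies because $G'$ is Lipschitz and $\sigma>0$. It gives
$$
\mathbb E^{\mathbb Q}\Big[\int_0^Te^{-\nu t}f(Y)\,dt-\varepsilon\sum_{\tau_i\le T}e^{-\nu\tau_i+Y(\tau_i)}\Big]\le G(Y(0-))-e^{-\nu T}\mathbb E^{\mathbb Q}G(Y(T)).
$$
Let $T\to\infty$, using $f\le0$ and monotone convergence. Note that $\theta ZPK=\varepsilon me^Y$. Also $e^{-\rho t}\bar u(Z,P)$ is integrable: $\bar u$ is a multiple of $m$ if $\gamma\ne1$, and is affine in $(\ln z,\ln p)$ if $\gamma=1$. Hence (3.1) shows that $J$ is well defined in $[-\infty,\infty)$ and that
$$
J-z\,\mathbb E\,\mathcal E(\infty)\le\tilde V(z).\tag{A.5}
$$
Together with (A.3), this gives $V\le\tilde V(z)+z(x-\theta kp)$.

*Step 3: the multiplier.* Let $\Pi_z$ be the plan that resets $Y$ to $y^*$ whenever $Y\notin\mathcal N$ and consumes $\hat ce^{aY}$. Under $\Pi_z$, the process $Y$ is bounded, and the times between trades are positive, independent and identically distributed. Its cost and utility are therefore finite.

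This plan gives equality in (A.5) for the multiplier $z$. For any other multiplier the inequality is strict, because consumption no longer gives equality in (3.1). Since $\tilde V$ is differentiable, it follows that $\tilde V$ is strictly convex and that $\Pi_z$ costs $-\tilde V'(z)$.

Using $-z\bar u_z=m/(1-\beta)$ and writing $y=\ln(k/\hat k(z,p))$, we obtain
$$
-\tilde V'(z)=\frac mz\,g(y)=kp\,(\Gamma(y)-\theta).\tag{A.6}
$$
The variable $y$ increases with $z$, so $\Gamma-\theta$ is positive and strictly decreasing. Since $g=g_0$ outside a compact set, its range is $(0,\infty)$. Exactly one $z$ therefore makes the cost equal to $x-\theta kp$.

*Step 4: financing.* For this $z$, the Markov property and (A.6) show that the remaining cost of $\Pi_z$ at time $t$ is $\tilde X=KP(\Gamma(Y)-\theta)>0$. Thus $\xi\tilde X+\mathcal E$ is a martingale. The martingale representation theorem supplies $\pi$ and $q$ for which (A.2) holds. Comparing Brownian terms gives the stated $\pi$.

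We have $\tilde X=(m/Z)g(Y)$ and $m/Z=(1-\theta)RKPe^{-Y}$. A loss multiplies $m/Z$ by $\varphi^{-1/\gamma}$ and lowers $Y$ by $j(\ell)$. By (3.4), any ensuing trade lowers $\tilde X$ by exactly $\theta PK(\tau_i)$. Comparing jumps therefore gives (3.5). This strategy is admissible and attains the bound of Step 2.

*Step 5: the remaining claims.* Apply Step 2, with the same $z$, at the state reached by an immediate trade. By (A.4), such a trade yields at most $V(x,k,p)-mv(y)$. It is thus strictly suboptimal when $y\in\mathcal N$, and it is optimal otherwise.

Finally, any optimal strategy gives equality in (A.3) and (A.5). It trades only from $\{v=0\}$ to a maximiser in (3.3). The argument for (A.6), applied conditionally on $\mathcal F_t$, shows that its wealth is $KP\,\Gamma(Y)$. Its coverage is therefore (3.5). ∎

## Appendix B. Proof of the scale function inequality and the band theorems

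In this appendix $x$ is a real variable. Put $\bar W(x)=\int_0^xW$ and $\omega=W'/W$. We use the following known facts, valid when $\sigma,\nu>0$ (Kyprianou, 2014, Chapter 8; Chan et al., 2011).

- $W\in C^2(0,\infty)$, $W(0)=0$ and $W'(0+)=2/\sigma^2$.
- $\omega$ is positive and nonincreasing.
- $\mathcal AW=0$ and $\mathcal A\bar W=1$ on $(0,\infty)$.
- Starting from $y\in(0,w)$, the $\nu$-discounted probability that $L$ leaves $(0,w)$ at the top is $W(y)/W(w)$.

The last fact and Dynkin's formula give a comparison principle. Let $D$ be bounded and continuous on $(-\infty,x_2]$, and $C^2$ on $(x_1,x_2]$. Suppose that $D\le0$ on $(-\infty,x_1]$ and $\mathcal AD\ge0$ on $(x_1,x_2)$. Then $D(y)\le D(x_2)W(y-x_1)/W(x_2-x_1)$ on $(x_1,x_2]$, with equality at $x_2$. Hence
$$
D'(x_2)\ge\omega(x_2-x_1)\,D(x_2).\tag{B.1}
$$

### Proof of Lemma 2

The function $e^{-sx}W(x)$ is the scale function for the exponent $\psi(\cdot+s)-\psi(s)$ and the discount rate $\nu-\psi(s)>0$. This substitution replaces $n(x)$ by $e^{-sx}n(x)$ and $H$ by $H(s+\cdot)$. It therefore suffices to treat $s=0$.

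For $0<x\le w$ put
$$
M(x)=W(x)-\omega(x)\bar W(x)=\int_0^x\big(\omega(y)-\omega(x)\big)W(y)\,dy>0,
$$
$$
T_1(x)=\int_x^wn(y)\,dy,\qquad T_2(x)=1-\frac{\bar W(x)}{\bar W(w)}.
$$
Note that $n=(\omega-\omega(w))W\ge0$ on $(0,w)$, with total mass $M(w)$.

*Step 1.* We show that
$$
T_1(x)\le\big(M(w)-M(x)\big)T_2(x).\tag{B.2}
$$
The function $y\mapsto\omega(\max(y,x))-\omega(w)$ is nonincreasing. Its integral against $W(y)\,dy$ is $M(w)-M(x)$ over $(0,w)$, and $T_1(x)$ over $(x,w)$. Its $W$-weighted average over $(x,w)$ is at most its average over $(0,w)$, which is (B.2).

*Step 2.* We show that, for $0<x<w$,
$$
T_1(w-x)\le M(x)\,T_2(w-x).\tag{B.3}
$$
Put $\alpha=1-W(w-x)/W(w)$. Applying (B.1) on $(0,x)$ to $D=W(\cdot+w-x)-W(w-x)$ gives
$$
\omega(w)\ge\alpha\,\omega(x).\tag{B.4}
$$
Next let
$$
I(y)=\alpha W(y)-\omega(w)\big(\bar W(y)-\bar W(y-x)\big).
$$
Then $I=0$ on $(-\infty,0]$ and $\mathcal AI=0$ on $(x,w)$. Moreover $I'(w)=0$ and $I(w)=T_1(w-x)$. Applying (B.1) on $(x,w)$ to $I-\max_{[0,x]}I$ gives $I(w)\le\max_{[0,x]}I$. For $y\in[0,x]$, (B.4) gives
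$$
I(y)\le\alpha\big(W(y)-\omega(x)\bar W(y)\big)\le\alpha M(x).
$$
Finally $(\bar W/W)'=M/W>0$, so $\alpha\le T_2(w-x)$. This proves (B.3).

*Step 3.* Let $\varrho(x)=T_1(x)/(M(w)T_2(x))$. Adding (B.2) and (B.3), after dividing each by its factor $T_2$, gives
$$
\varrho(x)+\varrho(w-x)\le1.\tag{B.5}
$$
Up to a constant factor, $\varrho(x)$ is the $W$-weighted average of $\omega-\omega(w)$ over $(x,w)$. So $\varrho$ is nonincreasing and $\varrho(w-)=0$. In particular, $\varrho(w-x)\le1/2$ for $x\le w/2$.

Let $\chi_1$ and $\chi_2$ be random variables on $(0,w)$ with densities proportional to $n$ and $W$, respectively. Put
$$
\Theta(x)=\eta\sinh(\eta x)\,T_2(x)=x(w-x)\cdot\frac{\eta\sinh(\eta x)}x\cdot\frac{T_2(x)}{w-x}.
$$
The last two factors are strictly increasing, the second of them because $W$ is. Hence $\Theta(x)<\Theta(w-x)$ for $0<x<w/2$. By (B.5),
$$
\begin{aligned}
\mathbb E[\cosh\eta\chi_1-1]-\tfrac12\mathbb E[\cosh\eta\chi_2-1]&=\int_0^w\Theta(x)\big(\varrho(x)-\tfrac12\big)dx\\
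&\le\int_0^{w/2}\big(\Theta(x)-\Theta(w-x)\big)\big(\tfrac12-\varrho(w-x)\big)dx<0.
\end{aligned}
$$

*Step 4.* Write $A_\pm=\mathbb Ee^{\pm\eta\chi_1}$ and $B_\pm=\mathbb Ee^{\pm\eta\chi_2}$. Since $B_+B_-\ge1$, Step 3 gives
$$
2(A_++A_-)<B_++B_-+2\le\big(\sqrt{B_+}+\sqrt{B_-}\big)^2.
$$
By the Cauchy–Schwarz inequality,
$$
\frac{H(-\eta)+H(\eta)}{H(0)}=\frac{B_+}{A_+}+\frac{B_-}{A_-}\ge\frac{(\sqrt{B_+}+\sqrt{B_-})^2}{A_++A_-}>2.\qquad∎
$$

### Proof of Theorems 3.2(a) and 3.3

Assume first that $j\ge0$. Steps 1 and 2 do not use (3.6).

*Step 1: the main component.* Fix any $C\in(0,\bar C)$. The interval $\{h_C>0\}$ lies in $\{v_C>0\}$. Let $(y_-,y_+)$ be the component containing it. Starting below $y_-$, the process cannot pass $y_-$ without hitting it, and $h_C\le0$ until then. Thus $v_C=0$ on $(-\infty,y_-]$.

For the constant $C$ of (3.3), the function $v-\varepsilon e^y$ attains its maximum, zero, at $y^*$. By (3.2),
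$$
h_C(y^*)=-\mathcal Av(y^*)\ge\varepsilon Re^{y^*}>0.
$$
Hence $y^*\in(y_-,y_+)$, and no other component is visited after the first trade.

*Step 2: smooth fit.* Let $U(y)=-\int_{y_-}^yW(y-x)h_C(x)\,dx$ for $y>y_-$, and $U=0$ otherwise. Then $\mathcal AU=-h_C$ on $(y_-,\infty)$ and $U'(y_-)=0$. By the exit identity, $v_C-U$ is a multiple of $W(\cdot-y_-)$ on $[y_-,y_+]$. Its derivative vanishes at $y_-$, so $v_C=U$ there. With $w=y_+-y_-$, the conditions $v_C(y_+)=v_C'(y_+)=0$ read
$$
\int_0^wW(x)h_C(y_+-x)\,dx=\int_0^wW'(x)h_C(y_+-x)\,dx=0.\tag{B.6}
$$

*Step 3: every solution of (B.6) is nondegenerate.* Now fix $w>0$ and regard (B.6) as a system for $(y_+,C)\in\mathbb R^2$, with $y_-=y_+-w$ and $U$ as above. We may replace $W'$ by $n$ in the second equation.

The ratio $n/W$ is nonincreasing and not constant. After any exponential tilt, $n$ therefore has a smaller mean than $W$ on $(0,w)$. Thus $H'<0$ and $\Delta<0$. Integrating $h_C(y_+-\cdot)$ against $W-H(0)n$ eliminates $C$ and leaves
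$$
e^{ay_+}\hat n(a)\Delta(a)=e^{y_+}\hat n(1)\Delta(1).
$$
So (3.7) is the unique solution, and it is continuously differentiable in $w$. Direct differentiation of $U$ gives
$$
U''(y_+)=U''(y_+)-\omega(w)U'(y_+)=-\int_0^wn(x)f'(y_+-x)\,dx=e^{ay_+}\hat n(a)\Big(\frac{\Delta(a)}{\Delta(1)}-1\Big).
$$

By (3.2) and convexity, $\psi<\nu$ on $[0,1]$. Lemma 2 shows that $H$ is strictly convex on $[0,1]$, so $\Delta$ is strictly increasing there. At $s=0$ it also gives $\Delta(-\eta)<\Delta(\eta)$ for all $\eta>0$. Consequently $\Delta(a)<\Delta(1)<0$ for every $a\in[-1,1)$, and $U''(y_+)>0$. This is the only use of (3.6).

We also have $h_C(y_-)<0$. Suppose not. The set $\{h_C\ge0\}$ is an interval, so by (B.6) the function $h_C(y_+-x)$ changes sign exactly once, from negative to positive, at some $x_0\in(0,w)$. Since $\omega(0+)=\infty$,
$$
\int_0^w\big(\omega(x)-\omega(x_0)\big)W(x)h_C(y_+-x)\,dx<0,
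$$
which contradicts (B.6). Thus $h_C$ is negative at $y_-$ and positive somewhere to its right, so $C(w)\in(0,\bar C)$.

*Step 4: the boundaries move continuously.* Differentiating $U(y_+)=U'(y_+)=0$ with respect to $w$ gives
$$
W(w)h_C(y_-)\,y_-'=\bar W(w)\,C',\qquad U''(y_+)\,y_+'=M(w)\,C'.
$$
Since $y_+'-y_-'=1$,
$$
C'(w)\Big(\frac{M(w)}{U''(y_+)}+\frac{\bar W(w)}{W(w)|h_C(y_-)|}\Big)=1.
$$
Hence $C(w)$ is strictly increasing. By Step 2 it takes every value in $(0,\bar C)$. The width of the main component of $\{v_C>0\}$ is therefore the inverse function of $C(w)$. In particular, the upper endpoint of that component, which we now write as $y_+[C]$, is continuous in $C$.

*Step 5: there is no other component.* Suppose that $v_C(y)>0$ for some $y>y_+[C]$.

If $a\le0$, then $y_+[C_1]\to\infty$ as $C_1\to\infty$, since it is at least the positive zero of $h_{C_1}$. By continuity, $y_+[C_1]=y$ for some $C_1>C$. Then $0=v_{C_1}(y)\ge v_C(y)>0$, a contradiction.

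If $a>0$, put $C_\eta=\bar C-e^{-a\eta}(\bar C-C)$ for $\eta\ge0$. Then
$$
e^{a\eta}h_{C_\eta}(x-\eta)=h_C(x)+\big(1-e^{-(1-a)\eta}\big)e^x\ge h_C(x).
$$
Hence $v_{C_\eta}(y-\eta)>0$ for all $\eta\ge0$. By continuity, $y-\eta=y_+[C_\eta]$ for some $\eta$, again a contradiction.

This proves Theorem 3.2(a) for $j\ge0$. Theorem 3.3 follows from Steps 2–5 and Lemma 1(ii).

*Step 6: the case $j\le0$.* Apply the same argument to $-L$ and the reward $h_C(-\,\cdot)$, with $W$ now the scale function of $-L$. The jumps are bounded, and Lemma 2 applies for $s\in[-1,0]$. Step 3 becomes
$$
e^{-ay_+}\hat n(-a)\Delta(-a)=e^{-y_+}\hat n(-1)\Delta(-1),\qquad U''(y_+)=e^{-y_+}\hat n(-1)\Big(\frac{\Delta(-1)}{\Delta(-a)}-1\Big).
$$
For $a\in[0,1)$, strict convexity of $H$ on $[-1,0]$ gives $\Delta(-1)<\Delta(-a)$. For $a\in[-1,0)$, we have $\Delta(-1)\le\Delta(a)<\Delta(-a)$. So $U''(y_+)>0$, and Step 4 is unchanged. The positive zero of $h_C(-\,\cdot)$ tends to infinity as $C\uparrow\bar C$, so the first argument in Step 5 applies for every $a$. ∎

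### Proof of Theorem 3.2(b)

Here $a<-1$. Take $C=1$, and let $y_1<0<y_2$ be the zeros of $h=h_1$. With $D=y_2-y_1$, the equation $h(y_1)=h(y_2)$ gives
$$
h'(y_1)+h'(y_2)=(e^{y_2}-e^{y_1})\big(|a|\coth(|a|D/2)-\coth(D/2)\big)>0,
$$
because $x\coth x$ is increasing. Choose $\eta>0$ with $h(y_1+\eta)+h(y_2+\eta)>0$. Then choose $\eta'\in(0,\eta)$ and $\nu>0$ so small that, with $j=D+2\eta'$,
$$
h(y_2+\eta)+\frac{h(y_2+\eta-j)}{1+\nu}>0.\tag{B.7}
$$
Let $L$ be $\sigma$ times a Brownian motion minus $j$ times a Poisson process of rate one.

Start at $y_2+\eta$ and stop at the second jump. As $\sigma\to0$, the expected reward tends to the left side of (B.7) divided by $1+\nu$. So $v_1(y_2+\eta)>0$ for small $\sigma$.

Next put $y_0=y_2+\eta'$. Take a smooth $\zeta:\mathbb R\to[0,1]$ that vanishes at $y_0$ and on $(-\infty,y_1-\eta'/2]$. Require that $\zeta(y)=1$ whenever $y\ge y_1-\eta'/4$ and $|y-y_0|\ge\eta'/2$. On $\{\zeta<1\}$, the function $h$ is bounded above by a negative constant and $\zeta(y-j)=0$. Thus $\mathcal A\zeta\le\sigma^2\|\zeta''\|_\infty/2$ there. For small $\sigma$, (A.1) gives $v_1(y_0)=0$. Since $0<y_0<y_2+\eta$ and $v_1(0)>0$, the set $\{v_1>0\}$ is disconnected.

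These data arise from the market with $\lambda=\varphi=1$, $\ell=1-e^{-j}$, $\mu_P=0$, $\sigma_P=0$, $|\kappa|=\gamma\sigma$ and
$$
r=\delta=\tfrac12\big(\nu-\tfrac12\sigma^2\big),\qquad \rho=\gamma\nu-(\gamma-1)\big(r+\tfrac12\gamma\sigma^2\big).
$$
Indeed, (2.2) returns $\nu$ and $\sigma$, and (3.2) gives $\mu=0$. The constants $r,\delta,\rho,R$ are positive for small $\sigma$. Finally choose $\theta$ so that (3.3) holds with $C=1$. ∎

## Appendix C. Proofs of the insurance results

We need two preliminary facts. First, fix $y\in\mathcal N$ and let $\tau$ be optimal at $y$. The expected reward of this fixed $\tau$, as a function of the starting point, lies below $v$ and touches it at $y$. Hence
$$
v'(y)=\mathbb E\int_0^\tau e^{-\nu t}f'(y+L)\,dt,\qquad v''(y)\ge\mathbb E\int_0^\tau e^{-\nu t}f''(y+L)\,dt.\tag{C.1}
$$

Second, $\psi$, $\nu$ and $R$ do not depend on $\theta$, and $C\to0$ as $\theta\to0$. For small $C$, (A.1) applies to any fixed smooth cutoff that equals $1$ near $0$. So $\mathcal N$ shrinks to $\{0\}$. By (C.1) and $v\le C/\nu$, both $v$ and $v'$ tend to zero uniformly.

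### Proof of Theorem 4.1

Write $S=(1-\theta)RKPe^{-Y}$ and $\bar g(y)=g(y)+\varepsilon e^y$. Then $\theta KP=S\varepsilon e^Y$ and $X=S\bar g(Y)$.

(a) By (3.4), $X=Sg_0$ at $Y=y^*$, and $g(y^*-j(\ell))=g_0$. So (3.5) becomes
$$
q=(1-\theta)\ell KP+\varphi^{-1/\gamma}X-(X-\theta KP),
$$
which is the stated formula.

(b) For $\varphi=1$ we have $j=j(\ell)>0$, and (3.5) reads
$$
q-\ell KP=S\big(\bar g(Y-j)-\bar g(Y)\big).\tag{C.2}
$$
By Step 1 in the proof of Theorem 3.2(a), $y^*\in(y_-,y_+)$ and $v=0$ on $(-\infty,y_-]$. So for every $y\le y_-$,
$$
\bar g(y^*)=g_0<\bar g(y)=g_0+\varepsilon e^y<\bar g(y_+).
$$
Move down from $y^*$ in steps of length $j$ until reaching $(-\infty,y_-]$. At least one step increases $\bar g$. Moving down from $y_+$ in the same way, at least one step decreases it. The claim follows from (C.2) and continuity.

(c) As $\theta\to0$, we have $w=y_+-y_-\to0$. Near zero, $W(x)\sim2x/\sigma^2$, $W'(x)\to2/\sigma^2$ and $f(y)\sim-(1-a)y^2/2$. Substituting in (B.6) gives $y_+/w\to1/2$ and $C\sim(1-a)w^2/24$. The integral formula for $v$ then yields
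$$
w^{-4}v(wx)\to\frac{1-a}{12\sigma^2}\big(\tfrac14-x^2\big)^2,
$$
uniformly on the rescaled band, together with first derivatives. This is the usual quartic profile for small fixed costs (Altarovici et al., 2015). By (3.3),
$$
\frac\theta R\sim\varepsilon\sim\frac{(1-a)w^4}{192\sigma^2},\qquad \sup_{(y_-,y_+)}(\pm v')\sim\frac{16\,\varepsilon}{3\sqrt3\,w}.
$$
Once $w<j$, (C.2) gives $q/(KP)-\ell=(1+o(1))Rv'(Y)/\gamma+O(\theta)$ uniformly on the band. Eliminating $w$ proves the claim. ∎

### Proof of Theorem 4.2

Put $\Lambda(y)=g(y)-e^y/R$. Since $\varphi^{-1/\gamma}e^{-j(\ell)}=1-\ell$, (3.5) reads
$$
q(\ell)=S\big(\varphi^{-1/\gamma}\Lambda(Y-j(\ell))-\Lambda(Y)\big).\tag{C.3}
$$

*Case 1.* It suffices to show that $\Lambda$ is strictly decreasing. It is locally Lipschitz, and almost everywhere
$$
-\gamma\Lambda'=v''+(\gamma-1)v'+\gamma e^y/R.
$$
Outside $\mathcal N$, we have $v'=v''=0$ almost everywhere. In $\mathcal N$, use
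$$
f''+(\gamma-1)f'=(a+\gamma-1)e^{ay}-\gamma e^y,\qquad a+\gamma-1=\frac{\beta\gamma(\gamma-1)}{1-\beta(1-\gamma)}\ge0.
$$
The optimal time $\tau$ is finite, so (C.1) and (3.2) give
$$
v''+(\gamma-1)v'>-\gamma e^y\,\mathbb E\int_0^\infty e^{-\nu t+L(t)}dt=-\gamma e^y/R.
$$
Hence $\Lambda'<0$ almost everywhere.

*Case 2.* Show the dependence on $\varphi$ by a superscript. The bounds on the support and derivatives in Lemma 1 are uniform for $\varphi$ near $1$ and $C$ in a compact subset of $(0,\bar C)$. Hence $\mathcal A^\varphi-\mathcal A^1$, applied to either $v_C^\varphi$ or $v_C^1$, tends to zero uniformly as $\varphi\to1$. Each of these functions, after adding a vanishing constant, is then a nonnegative supersolution for the other problem. Dynkin's formula gives $v_C^\varphi\to v_C^1$ uniformly.

By Lemma 1(ii), the root $C$ of (3.3) converges. The uniform bound on $v''$ gives convergence of $v'$, so $g^\varphi\to g^1$ uniformly. The coverage ratio $q/(KP)$ in (3.5) therefore converges uniformly for $\ell\in[\ell_0,1)$ and $Y$ in a compact set containing every $\mathcal N^\varphi$. At $\varphi=1$ this ratio is bounded away from zero there, by (C.3) and the strict monotonicity of $\Lambda$. Positivity thus persists for $\varphi$ near $1$. So does the strict inequality $q(\ell)>\ell KP$ of Theorem 4.1(b).

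*Case 3.* By the second preliminary fact, $g\to1/((1-\beta)\nu)$ uniformly as $\theta\to0$. Therefore
$$
\frac{q(\ell)}{KP}\to\ell-\frac{1-\varphi^{-1/\gamma}}{\alpha_k},
$$
uniformly in $Y\in\mathcal N$ and $\ell$. The limit is bounded away from zero for $\ell\ge\ell_0$. ∎
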